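# Optimal Distribution-Free Matrix Completion for Every Singular-Value Profile in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations are needed to complete a matrix when nothing is assumed about which entries are observed? Known polynomial-time guarantees are based on the trace norm or the max norm. Schatten quasi-norms give polynomially better bounds for matrices with decaying spectra, but the associated estimators are nonconvex. In this paper, we close this gap. We give one polynomial-time online algorithm whose regret after $T$ rounds is $O(\sqrt{(1+D(M))T})$ against every $M\in[-1,1]^{m\times n}$, where $m\le n$ and $D(M)=\sum_j\min\{\sigma_j(M)^2,n\}$. A matching lower bound holds for every singular-value profile, already for i.i.d. data and unrestricted computation. This determines the minimax rate of every Schatten class up to universal constants. The guarantee extends to side information and multiclass linear prediction with one logarithmic loss. For the noisy squared loss, where a faster statistical rate exists, we prove a low-degree lower bound which suggests that our rate cannot in general be improved in polynomial time.

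## 1 Introduction

Matrix completion is a basic model for recommendation and for learning from pairwise observations. Its classical theory assumes that entries are sampled almost uniformly, or from a distribution with product structure (Koltchinskii et al., 2011; Negahban and Wainwright, 2012; Klopp, 2014). Observation patterns in applications rarely have this form, and they often depend on the matrix itself. The distribution-free formulation allows any sampling distribution and measures the prediction error under that same distribution.

Two convex approaches are available in this setting. Srebro and Shraibman (2005) proved guarantees for the max norm, which give sample complexity $O(nr)$ for bounded $n\times n$ matrices of rank $r$. Shamir and Shalev-Shwartz (2014) showed that bounded matrices of trace norm $O(n)$ have sample complexity $\Theta(n^{3/2})$. Hazan et al. (2012) obtained the latter rate online up to a logarithm, which Moridomi et al. (2018) removed.

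Between exact low rank and bounded trace norm lie the Schatten classes with index $p\in(0,1)$. These classes also describe deep matrix factorization with weight decay. Ledent and Alves (2024) proved that matrices of Schatten quasi-norm $O(n)$ have distribution-free sample complexity $\tilde O(n^{1+p/2})$.

This result leaves two questions. The first is computational. The bound concerns uniform convergence over a nonconvex class, and to our knowledge no polynomial-time algorithm was known to attain it. The two convex guarantees are polynomially worse for every $p\in(0,1)$. The second is statistical. The exact minimax rate was not known, either for Schatten classes or for more general descriptions of the spectrum.

We answer both questions for matrices with bounded entries. The relevant quantity is the squared Frobenius norm with each singular value capped at $\sqrt n$:
$$
D(M)=\sum_{j}\min\{\sigma_j(M)^2,n\}.
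$$
A single polynomial-time algorithm attains excess risk of order $\sqrt{(1+D(M))/T}$ against all bounded matrices at once. No estimator does better, even if it is told the singular-value profile in advance. Table 1 gives the comparison for Schatten classes.

**Table 1.** The factor $B$ in excess risk bounds $O(\sqrt{B/T})$ for the class $\{M\in[-1,1]^{n\times n}:\|M\|_{\mathrm s,p}\le n\}$ with $0<p<1$. Example 5.1 derives the entries for the convex methods.

| Method | $B$ | Polynomial-time algorithm |
|---|---|---|
| **Ours** (Theorem 3.1) | $n^{1+p/2}$ | yes |
| Ledent and Alves (2024) | $n^{1+p/2}$ times logarithms | none given |
| Trace norm | $n^{3/2}$ | yes |
| Max norm | at least $n^{1+2p/(2+p)}$ | yes |
| **Lower bound** (Theorem 3.3) | $n^{1+p/2}$ | holds for all estimators |

The proof starts by splitting $M$ into a low-rank leading part and a tail of small Frobenius norm, as in the parametric interpolation of Ledent and Alves (2024). They control the leading part by counting parameters, which does not give an algorithm. The max norm does not apply directly either, because truncating the spectrum can create large entries. We repeat the truncation on a shrinking sequence of submatrices. This produces pieces of small max norm with geometrically decreasing supports, and it does not increase the norm of the tail.

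Our results are the following.

- We give an efficient algorithm whose regret adapts to the whole spectrum of the comparator, with no logarithmic factors (Theorem 3.1).
- We determine the minimax risk for every singular-value profile, for both the absolute loss and noiseless completion (Theorem 3.3).
- We extend the algorithm to side information and multiclass linear prediction (Theorem 3.4).
- We give low-degree evidence of a gap between statistical and computational rates for the noisy squared loss (Theorem 6.1).

Appendix A discusses further literature.

## 2 Preliminaries

### 2.1 Notation

The symbols $\lesssim$ and $\asymp$ hide universal constants. We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$. The spectral, Frobenius and trace norms are $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$, and $\|M\|_{\mathrm s,p}=(\sum_j\sigma_j(M)^p)^{1/p}$. The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise. The submatrix with rows $I$ and columns $J$ is $M[I,J]$.

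Let $\mathcal Q=[-1,1]^{m\times n}$. Except when side information is present, we assume $m\le n$. For a profile $s_1\ge\dots\ge s_m\ge0$, define
$$
\mathcal M(s)=\{M\in\mathcal Q:\sigma_j(M)\le s_j\text{ for all }j\},\qquad D(s)=\sum_{j=1}^m\min\{s_j^2,n\}.
$$

### 2.2 Online matrix prediction

In round $t$, the learner chooses $\hat Y_t\in\mathcal Q$ and suffers a convex loss $\mathcal L_t(\hat Y_t)$. It receives a subgradient $G_t$ of $\mathcal L_t$ at $\hat Y_t$ with $g_t:=\|G_t\|_1\le1$. Matrix completion is the case in which $\mathcal L_t$ depends on one entry, as in $\mathcal L_t(Y)=|Y_{i_tj_t}-y_t|$. Set
$$
\mathrm{Reg}_T(M)=\sum_{t=1}^T\big(\mathcal L_t(\hat Y_t)-\mathcal L_t(M)\big),\qquad V_T=\sum_{t=1}^Tg_t^2\le T.
$$

### 2.3 Minimax risks

For a distribution $\mathcal D$ on $[m]\times[n]\times[-1,1]$, let $\mathcal R(M)=\mathbb E_{(i,j,y)\sim\mathcal D}|M_{ij}-y|$. Let $\hat{\mathcal R}(M)$ be its empirical version on $T$ i.i.d. observations. For a distribution $\pi$ on entries, let $\|M\|_\pi^2=\sum_{i,j}\pi_{ij}M_{ij}^2$. Define
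$$
\mathfrak E(s,T)=\inf_{\hat M}\sup_{\mathcal D}\Big(\mathbb E\mathcal R(\hat M)-\inf_{M\in\mathcal M(s)}\mathcal R(M)\Big),\qquad
\mathfrak N(s,T)=\inf_{\hat M}\sup_{\pi,\,M\in\mathcal M(s)}\mathbb E\|\hat M-M\|_\pi^2 .
$$
In the second definition, the observations are $(i,j,M_{ij})$ with $(i,j)\sim\pi$. Both infima range over all estimators, which may be randomized and need not take values in $\mathcal M(s)$.

## 3 Optimal and efficient matrix completion for every spectrum

**Theorem 3.1 (Regret bound).** There is a deterministic algorithm that is given only $m$ and $n$, uses $\mathrm{poly}(n,\log t)$ arithmetic operations in round $t$, and satisfies
$$
\mathrm{Reg}_T(M)\lesssim\sqrt{(1+D(M))(1+V_T)}
$$
for every sequence of losses, every $T$, and every $M\in\mathcal Q$.

A singular value above $\sqrt n$ costs $n$, which is the order of the number of parameters in a rank-one matrix. A smaller singular value costs only its square. The algorithm takes no rank, radius or Schatten index as input.

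**Corollary 3.2 (Statistical guarantees).**

1. A polynomial-time estimator satisfies $\mathbb E\mathcal R(\hat M)-\mathcal R(M)\lesssim\sqrt{(1+D(M))/T}$ for all $\mathcal D$ and all $M\in\mathcal Q$.
2. From noiseless observations of $M\in\mathcal Q$, a polynomial-time estimator satisfies $\mathbb E\|\hat M-M\|_\pi^2\lesssim(1+D(M))/T$ for all $\pi$.
3. With probability at least $1-\delta$, all $M\in\mathcal Q$ satisfy
$$
|\mathcal R(M)-\hat{\mathcal R}(M)|\lesssim\sqrt{\frac{1+D(M)+\log(1/\delta)}{T}} .
$$

The first two rates are optimal for each profile separately.

**Theorem 3.3 (Minimax rates).** For every profile $s$ with $D(s)\ge16$ and every $T>m$,
$$
\mathfrak E(s,T)\asymp\min\Big\{1,\sqrt{D(s)/T}\Big\},\qquad \mathfrak N(s,T)\asymp\min\{1,D(s)/T\}.
$$

Now suppose that the rows and columns have known features $x_1,\dots,x_m\in\m athbb R^{d_1}$ and $y_1,\dots,y_n\in\mathbb R^{d_2}$ of Euclidean norm at most one. Put $d=d_1+d_2$. For $W\in\mathbb R^{d_1\times d_2}$, define
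$$
M_W=(x_i^\top Wy_j)_{i,j},\qquad D_d(W)=\sum_j\min\{\sigma_j(W)^2,d\}.
$$

**Theorem 3.4 (Side information).** There is an algorithm that uses $\mathrm{poly}(m,n,d,\log t)$ arithmetic operations in round $t$ and satisfies, for every $W$ with $M_W\in\mathcal Q$,
$$
\mathrm{Reg}_T(M_W)\lesssim\sqrt{(1+D_d(W))\log(2+D_d(W))\,(1+V_T)} .
$$

This bound does not depend on $m$ or $n$. Taking standard basis vectors as features and applying Theorem 3.3 shows that, over all feature sets, it is optimal up to the logarithm.

## 4 Proof outline

### 4.1 A multiscale decomposition of bounded matrices

For a symmetric matrix $X$ of order $m+n$, let $X_{12}$ denote its upper right $m\times n$ block. Define
$$
\mathcal K_\beta=\{X\succeq0:\ X_{bb}\le\beta\text{ for all }b\in[m+n]\}.
$$
The blocks $X_{12}$ with $X\in\mathcal K_\beta$ form the max-norm ball of radius $\beta$. A matrix in $\mathcal Q$ of rank $k$ has max norm at most $\sqrt k$ (Linial et al., 2007). The next theorem is a substitute for this fact when the matrix is only close to rank $k$.

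**Theorem 4.1 (Multiscale decomposition).** Let $M\in\mathcal Q$, let $k\ge1$ be an integer, and put $\beta=2\sqrt k$ and $L=\lfloor\log_2m\rfloor$. Then
$$
M=\sum_{\ell=0}^{L}(X_\ell)_{12}+E,
$$
where
$$
X_\ell\in\mathcal K_\beta,\qquad \operatorname{tr}X_\ell\le\beta(m+n)2^{-\ell},\qquad \|E\|_F^2\le\sum_{j>k}\sigma_j(M)^2 .
$$

*Proof idea.* Take the best rank-$k$ approximation. More than half of its rows and columns have small leverage, and on these the approximation has small max norm. Keep this part, and start again on the submatrix formed by the remaining rows and columns. The error made at each step is at most the decrease in the optimal rank-$k$ error, so the errors telescope.

### 4.2 From the decomposition to an algorithm

We run follow-the-regularized-leader on $(X_0,\dots,X_L,E)$. Each $X_\ell$ has a log-determinant regularizer, as in Christiano (2014) and Moridomi et al. (2018), and $E$ has a quadratic regularizer. Level $\ell$ contributes regret of order $\sqrt{nk2^{-\ell}T}$, and the tail contributes $\|E\|_F\sqrt T$. The sum over levels converges, so no logarithm appears. Taking $k$ of order $D(M)/n$ gives the desired rate. A second use of the same method selects $k$ online.

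### 4.3 The lower bound

We assign row $j$ a budget of $\min\{s_j^2,n\}$ and spend it on blocks of signs. Most sign blocks have small spectral norm. By the Sauer–Shelah lemma, half of the entries of each block can therefore be chosen freely without leaving $\mathcal M(s)$. Assouad's method then gives the lower bound.

## 5 Examples

**Example 5.1 (Schatten classes).** For $p\in(0,2]$, consider $\{M\in\mathcal Q:\|M\|_{\mathrm s,p}\le R\}$ and put
$$
D_p=\min\{R^2,\ n^{1-p/2}R^p,\ mn\}.
$$
Every member has $D(M)\le D_p$, because $\|M\|_F\le R$ and $\min\{\sigma^2,n\}\le n^{1-p/2}\sigma^p$.

Conversely, the class contains some $\mathcal M(s)$ with $D(s)\ge D_p/2$. If $R^2\le n$, take $s=(R,0,\dots,0)$. Otherwise, take $\min\{m,\lfloor R^pn^{-p/2}\rfloor\}$ entries equal to $\sqrt n$ and the rest zero. Thus, for $D_p\ge32$ and $T>m$, the minimax excess risk is $\asymp\min\{1,\sqrt{D_p/T}\}$. The constants do not depend on $p$.

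Table 1 is the case $m=n=R$ with $p<1$. The largest trace norm in this class is $n$, which gives the factor $n^{3/2}$. The class also contains a Hadamard matrix of order $h\asymp n^{2p/(2+p)}$, padded with zeros. Its max norm is $\sqrt h$, so the max-norm guarantee is no better than $nh$. For $p=2/3$, which corresponds to three factors with weight decay, these two quantities are both $n^{3/2}$, whereas the optimal value is $n^{4/3}$.

**Example 5.2 (Polynomial decay).** Let $m=n$ and $s_j=nj^{-\alpha}$ with $\alpha>1/2$. The cap is active for $j\le n^{1/(2\alpha)}$. Hence $D(s)=\Theta_\alpha(n^{1+1/(2\alpha)})$.

**Example 5.3 (Perturbed low rank).** Suppose $M\in\mathcal Q$ equals $H+E$ with $\operatorname{rank}(H)\le r$. Then $D(M)\le nr+\|E\|_F^2$. In particular, replacing any $nr$ entries of a rank-$r$ matrix in $\mathcal Q$ by arbitrary values in $[-1,1]$ does not change the rate.

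**Example 5.4 (Multiclass linear prediction).** Let inputs lie in the unit ball of $\mathbb R^{d_1}$, and let there be $d_2$ classes. Let the loss be convex and $1$-Lipschitz in the $\ell_\infty$ norm of the score vector. Then a polynomial-time predictor has expected excess risk
$$
\lesssim\sqrt{(1+D_d(W))\log(2+D_d(W))/T}
$$
against every $W$ such that $\|W^\top x\|_\infty\le1$ almost surely.

To construct it, use the sorted list of the $T$ training inputs and the test input as row features. Use the standard basis as column features. Draw $t$ uniformly from $[T+1]$, run the algorithm of Theorem 3.4 on the first $t-1$ examples, and output the row of the test input. The feature list is symmetric in the $T+1$ inputs. By exchangeability, the expected test loss equals the expected average online loss on $T+1$ examples, and the bound follows.

## 6 A computational barrier for the noisy squared loss

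Consider a rank-$r$ matrix $M\in\mathcal Q$ and labels $y\in\{\pm1\}$ with $\mathbb E[y\mid i,j]=M_{ij}$. Theorem 3.1 gives $\mathbb E\|\hat M-M\|_\pi^2\lesssim\sqrt{nr/T}$. Least squares over a net attains $\tilde O(nr/T)$ in exponential time. Under uniform sampling, this faster rate is also attained efficiently (Koltchinskii et al., 2011). We give evidence that arbitrary sampling is different.

Let $h\ge4$ be a power of two, let $h^{-1/2}\le\varepsilon\le1/2$, and let $N$ be a large integer. For $c\in\{1,2\}$ and $i,j\in[N]$, draw independent uniform signs $z_i^c,\tilde z_j^c$ and vectors $a_i^c,b_j^c\in\mathbb F_2^{\log_2h}$. Denote this collection by $\theta$. Define
$$
\chi_c(i,j)=z_i^c\tilde z_j^c(-1)^{\langle a_i^c,b_j^c\rangle}.
$$
Index the columns by $(j,\tau)\in[N]\times\{\pm1\}$, and set
$$
M^\theta_{i,(j,\tau)}=\frac{\tau\chi_1(i,j)+\chi_2(i,j)}2,\qquad
\pi^\theta_{i,(j,\tau)}=\frac{1-(1-2\varepsilon)\tau\chi_1(i,j)\chi_2(i,j)}{2N^2}.
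$$
The matrix $M^\theta$ has $n=2N$ columns, entries in $\{0,\pm1\}$, and rank at most $r=2h$. Moreover, $\|M^\theta\|_{\pi^\theta}^2=\varepsilon$. Take $T=2\lfloor Nh/(24\varepsilon^2)\rfloor$, so that $\varepsilon\asymp\sqrt{nr/T}$.

Let $\mathbb P$ be the law of $T$ observations generated from a random $\theta$. Let $\mathbb P_0$ be the law of $T$ uniform entries with independent uniform labels. A function of the sample has *degree at most $\Delta$* if it is a sum of functions that each depend on at most $\Delta$ observations.

**Theorem 6.1 (Low-degree barrier).** Fix $h$ and $\varepsilon$ as above.

1. Every function $f$ of degree at most $N/(6h^4\log(2T))$ satisfies $|\mathbb E_{\mathbb P}f|\le C_h(\mathbb E_{\mathbb P_0}f^2)^{1/2}$, where $C_h$ depends only on $h$.
2. Suppose an estimator uses $T/2$ observations and satisfies $\mathbb E\|\hat M-M^\theta\|_{\pi^\theta}^2\le\varepsilon/8$ for every $\theta$. Then one call to it yields a test that rejects with probability $o(1)$ under $\mathbb P_0$ and at least $1/2-o(1)$ under $\mathbb P$, as $N\to\infty$.

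The low-degree heuristic predicts that a bound as in part 1 excludes polynomial-time tests as in part 2 (Hopkins, 2018; Kunisky et al., 2019; Li, 2025). Under this heuristic, our rate $\sqrt{nr/T}$ is optimal among efficient estimators for $T$ ranging from order $nr$ to order $nr^2$. Theorem 6.1 itself is unconditional. Its extension to all polynomial-time algorithms is conjectural.

## 7 Conclusion

For bounded matrices, the capped sum $\sum_j\min\{\sigma_j^2,n\}$ determines the distribution-free sample complexity of completion under the absolute loss and in the noiseless setting. One convex algorithm attains it for all spectra. In these settings, the statistical advantage of Schatten quasi-norms can therefore be had in polynomial time.

The results have some limits. Our estimator is improper, and it solves semidefinite-constrained programs of order $m+n$. If the entries of the comparator are bounded by $b$, rescaling replaces the cap $n$ by $b^2n$. For bounded losses, the nonconvex bounds of Ledent and Alves (2024) depend only logarithmically on $b$, so they remain better when $b$ is large. We also do not know whether the logarithm in Theorem 3.4 is needed.

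## Appendix A. Additional related work

### A.1 Statistical matrix completion

Hariri (2026) and Yan et al. (2026) obtain optimal sample complexity for exact recovery of incoherent low-rank matrices from uniformly random observations. Negahban and Wainwright (2012) treat Schatten classes under product sampling. Under arbitrary sampling, Foygel et al. (2011) study weighted trace norms, and Foygel and Srebro (2011) prove max-norm bounds for the squared loss.

Ledent et al. (2021) give distribution-free trace-norm bounds with side information. They separate pairs of feature directions by the product of their covariance eigenvalues, and we use a split of this kind in Lemma C.1. Ledent et al. (2025) prove Schatten-class bounds for multiclass predictors and neural networks in which the index can be chosen after training. Their results concern uniform convergence and do not address computation.

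Discarding rows of high leverage is a standard device. Kelner et al. (2023), for example, set aside difficult rows and columns in their algorithm for uniform sampling. What we need in addition is the recursion in Theorem 4.1, which covers every entry without increasing the approximation error.

### A.2 Online prediction and computational lower bounds

Hazan et al. (2012) introduced the representation of comparators by semidefinite matrices with bounded diagonal and trace. The log-determinant regularizer was analyzed for such problems by Christiano (2014), Awasthi et al. (2015) and Moridomi et al. (2018). Foster et al. (2017) give rank-dependent bounds in terms of how often each row and column appears.

The notion of degree in Section 6 is the samplewise degree of Brennan et al. (2021). Diakonikolas et al. (2023) found a related gap in the dependence on accuracy for noisy margin halfspaces.

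## Appendix B. Mathematical preliminaries

A function $\Psi$ is *$1$-strongly convex* with respect to a seminorm $\|\cdot\|$ if, for all $z,z'$ and $\vartheta\in[0,1]$,
$$
\Psi(\vartheta z+(1-\vartheta)z')\le\vartheta\Psi(z)+(1-\vartheta)\Psi(z')-\tfrac12\vartheta(1-\vartheta)\|z-z'\|^2 .
$$
The first two lemmas are standard (McMahan, 2017; Christiano, 2014; Moridomi et al., 2018). We prove the versions that we use.

**Lemma B.1 (Adaptive regularized leader).** Let $K$ be compact and convex. Let $\Psi:K\to[0,\infty)$ be continuous and $1$-strongly convex with respect to $\|\cdot\|$. Let $f_t$ be linear functions with $|f_t(z)|\le g_t\|z\|$, where $0\le g_t\le1$. Fix $B>0$ and put
$$
\lambda_t=\sqrt{(1+V_{t-1})/B},\qquad F_t=\sum_{t'<t}f_{t'}+\lambda_t\Psi .
$$
Suppose $z_t\in K$ minimizes $F_t$ up to an additive error $\lambda_t/(2t^4)$. Then, for every $u\in K$,
$$
\sum_{t=1}^T\big(f_t(z_t)-f_t(u)\big)\le\Big(\frac{\Psi(u)}{\sqrt B}+\sqrt B\Big)\sqrt{1+V_T}+2 .
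$$

*Proof.* Let $z_t^*$ be an exact minimizer. Strong convexity gives
$$
F_t(z)\ge F_t(z_t^*)+\tfrac12\lambda_t\|z-z_t^*\|^2\qquad(z\in K).
$$
In particular $\|z_t-z_t^*\|\le t^{-2}$, so replacing $z_t$ by $z_t^*$ changes the sum by at most $2$.

Put $x=\|z_{t+1}^*-z_t^*\|$. Since $\lambda_{t+1}\ge\lambda_t$ and $\Psi\ge0$,
$$
F_{t+1}(z_{t+1}^*)\ge F_t(z_t^*)+f_t(z_t^*)+\tfrac12\lambda_tx^2-g_tx\ge F_t(z_t^*)+f_t(z_t^*)-\frac{g_t^2}{2\lambda_t}.
$$
Sum over $t$, and use $F_1\ge0$ and $F_{T+1}(z_{T+1}^*)\le F_{T+1}(u)$. This gives
$$
\sum_t\big(f_t(z_t^*)-f_t(u)\big)\le\lambda_{T+1}\Psi(u)+\sum_t\frac{g_t^2}{2\lambda_t}.
$$
Because $1+V_{t-1}\ge V_t$, the $t$-th term of the last sum is at most $\sqrt B(\sqrt{V_t}-\sqrt{V_{t-1}})$. ∎

**Lemma B.2 (Log-determinant).** Let $(\phi_b)$ be a finite family of vectors, and let
$$
K=\{Z\succeq0:\phi_b^\top Z\phi_b\le\beta\text{ for all }b\}.
$$
If $Z_0\in K$ is positive definite, then $Z\mapsto-4\beta^2\log\det(Z+Z_0)$ is $1$-strongly convex on $K$ with respect to $\Gamma\mapsto\max_{b,c}|\phi_b^\top\Gamma\phi_c|$.

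*Proof.* Put $Y=Z+Z_0$. The second derivative in a symmetric direction $\Gamma$ is $4\beta^2\|Y^{-1/2}\Gamma Y^{-1/2}\|_F^2$. Since $\|Y^{1/2}\phi_b\|_2^2\le2\beta$ for all $b$, we have $|\phi_b^\top\Gamma\phi_c|\le2\beta\|Y^{-1/2}\Gamma Y^{-1/2}\|_F$. ∎

**Lemma B.3 (Sums).** Suppose $\psi_\ell$ is $1$-strongly convex with respect to $\|\cdot\|_{(\ell)}$, and let $w_\ell>0$ satisfy $\sum_\ell w_\ell\le1$. Then $\sum_\ell\psi_\ell(z_\ell)/w_\ell$ is $1$-strongly convex with respect to $\sum_\ell\|z_\ell\|_{(\ell)}$.

*Proof.* The Cauchy–Schwarz inequality gives $(\sum_\ell x_\ell)^2\le\sum_\ell x_\ell^2/w_\ell$. ∎

The next lemma combines several regularizers. Its clipping step is the one-dimensional case of the constraint reduction of Cutkosky (2020).

**Lemma B.4 (Clipping and aggregation).** For each $a\in\{0,\dots,a_{\max}\}$, suppose we are given:

- a compact convex set $K_a$ and a number $B_a>0$;
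- a linear map $\Lambda_a$ from the space containing $K_a$ to $\mathbb R^{m\times n}$;
- a continuous $\Psi_a:K_a\to[0,\infty)$ that is $1$-strongly convex with respect to $z\mapsto\|\Lambda_az\|_\infty$.

Then there is a learner such that, for every $a$ and every $u\in K_a$ with $\Lambda_au\in\mathcal Q$,
$$
\mathrm{Reg}_T(\Lambda_au)\le\Big(\frac{\Psi_a(u)}{\sqrt{B_a}}+\sqrt{B_a}+a+6\Big)\sqrt{1+V_T}.
$$
It solves $a_{\max}+2$ problems of the form in Lemma B.1 per round.

*Proof.* For each $a$, run the method of Lemma B.1 on $(K_a,\Psi_a,B_a)$ as follows. Given its iterate $z_t^a$, put $P=\Lambda_az_t^a$, and let $Y_t^a$ be the entrywise clipping of $P$ to $[-1,1]$. Form $\tilde G$ from $G_t$ by setting to zero the entries where $(G_t)_{ij}(P-Y_t^a)_{ij}<0$. Use the linear loss $f_t(z)=\langle\tilde G,\Lambda_az\rangle$, which satisfies $|f_t(z)|\le g_t\|\Lambda_az\|_\infty$.

For every $M\in\mathcal Q$,
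$$
\langle G_t,Y_t^a-M\rangle\le\langle\tilde G,P-M\rangle. \tag{1}
$$
This holds entry by entry. On a retained entry it is the condition for being retained. On a zeroed entry, $(Y_t^a)_{ij}=-\operatorname{sign}((G_t)_{ij})$, so the term on the left is nonpositive.

Predict $\hat Y_t=\sum_aq_{t,a}Y_t^a$. The weights $q_t$ come from Lemma B.1 on the probability simplex, with $B=1$, losses $q\mapsto\sum_aq_a\langle G_t,Y_t^a\rangle$, and regularizer $\sum_aq_a\log(2^{a+1}q_a)$. This regularizer is nonnegative and is $1$-strongly convex with respect to the $\ell_1$ norm. Its value at the $a$-th vertex is at most $a+1$. Therefore
$$
\sum_t\langle G_t,\hat Y_t-Y_t^a\rangle\le(a+2)\sqrt{1+V_T}+2 .
$$
By convexity, $\mathrm{Reg}_T(M)\le\sum_t\langle G_t,\hat Y_t-M\rangle$. Combine the last display with (1) and Lemma B.1 for $K_a$. ∎

## Appendix C. Decomposition theorems

### C.1 Proof of Theorem 4.1

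For $I\subset[m]$ and $J\subset[n]$, define
$$
e(I,J)=\min_{\operatorname{rank}(H)\le k}\|M[I,J]-H\|_F^2,
$$
with $e(I,J)=0$ if either set is empty.

**One step.** Fix nonempty $I,J$ and put $S=M[I,J]$. Let $H$ be the singular value decomposition of $S$ truncated to its $k$ leading terms. Then $\|S-H\|_F^2=e(I,J)$. Moreover $H=PS=SQ$, where $P$ and $Q$ are orthogonal projections of rank at most $k$. Define
$$
I'=\{i\in I:P_{ii}>2k/|I|\},\qquad J'=\{j\in J:Q_{jj}>2k/|J|\}.
$$
Both projections have trace at most $k$. Hence $|I'|\le|I|/2$ and $|J'|\le|J|/2$.

For $i\in I\setminus I'$ and $j\in J$, we have $H_{ij}=\langle Pe_i,Se_j\rangle$. Here $\|Pe_i\|_2^2\le2k/|I|$, and $\|Se_j\|_2^2\le|I|$ because $M\in\mathcal Q$. Rescaling the two families by reciprocal constants gives
$$
H_{ij}=\langle p_i,q_j\rangle,\qquad\|p_i\|_2^2\le2\sqrt k,\qquad\|q_j\|_2^2\le\sqrt k .
$$
For $i\in I'$ and $j\in J\setminus J'$, the identity $H_{ij}=\langle S^\top e_i,Qe_j\rangle$ similarly gives
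$$
H_{ij}=\langle p_i',q_j'\rangle,\qquad\|p_i'\|_2^2\le2\sqrt k,\qquad\|q_j'\|_2^2\le\sqrt k .
$$
Define
$$
u_i=\begin{cases}(p_i,0),&i\in I\setminus I',\\(0,p_i'),&i\in I',\end{cases}\qquad
v_j=\begin{cases}(q_j,q_j'),&j\in J\setminus J',\\(q_j,0),&j\in J',\end{cases}
$$
and set $u_i=0$ for $i\notin I$ and $v_j=0$ for $j\notin J$.

Let $X$ be the Gram matrix of $u_1,\dots,u_m,v_1,\dots,v_n$. Then $X\in\mathcal K_\beta$ and $\operatorname{tr}X\le\beta(|I|+|J|)$. The block $X_{12}$ equals $H$ on $\Omega=(I\times J)\setminus(I'\times J')$ and vanishes elsewhere. Since $H[I',J']$ has rank at most $k$,
$$
\sum_{(i,j)\in\Omega}(M-X_{12})_{ij}^2=e(I,J)-\|(S-H)[I',J']\|_F^2\le e(I,J)-e(I',J'). \tag{2}
$$

**Recursion.** Start from $(I_0,J_0)=([m],[n])$. Apply the step to $(I_\ell,J_\ell)$ to obtain $X_\ell$, $\Omega_\ell$ and $(I_{\ell+1},J_{\ell+1})=(I_\ell',J_\ell')$. Stop when one of the index sets is empty, and set all later $X_\ell$ to zero.

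We have $|I_\ell|\le m2^{-\ell}$ and $|J_\ell|\le n2^{-\ell}$. This gives the trace bounds and shows that only levels $\ell\le L$ occur. The sets $\Omega_\ell$ partition $[m]\times[n]$. Summing (2), the remainder $E=M-\sum_\ell(X_\ell)_{12}$ satisfies
$$
\|E\|_F^2\le e([m],[n])=\sum_{j>k}\sigma_j(M)^2 .\qquad∎
$$

### C.2 A decomposition with side information

We may assume that the row and column features span $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. Indeed, restricting $W$ to their spans preserves $M_W$ and does not increase $D_d(W)$. Put $\phi_i=(x_i,0)$ and $\phi_{m+j}=(0,y_j)$, and define
$$
\mathcal K_\beta^\phi=\{Z\succeq0:\phi_b^\top Z\phi_b\le\beta\text{ for all }b\in[m+n]\}.
$$
This set is compact. Here $Z_{12}$ denotes the upper right $d_1\times d_2$ block of $Z$.

**Lemma C.1.** Let $a\ge0$ and $k\ge1$ be integers. Suppose $M_W\in\mathcal Q$ and $\sum_{j>k}\sigma_j(W)^2\le2^a$. With $\beta=3\sqrt{(a+1)k}$, there is $Z\in\mathcal K_\beta^\phi$ such that $\|W-Z_{12}\|_F^2\le2^{a+1}$.

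*Proof.* Let $\mathcal Z=\{Z\succeq0:\|W-Z_{12}\|_F^2\le2^{a+1}\}$, which is nonempty and convex. Sion's minimax theorem gives
$$
\inf_{Z\in\mathcal Z}\max_b\phi_b^\top Z\phi_b=\max_\mu\Phi(\mu),\qquad\Phi(\mu)=\inf_{Z\in\mathcal Z}\sum_b\mu_b\phi_b^\top Z\phi_b,
$$
where $\mu$ ranges over probability vectors. The infimum on the left is attained because the features span. Since $\Phi$ is concave and nonnegative, it suffices to prove $\Phi(\mu)\le\beta$ when $\mu$ has full support.

For such $\mu$, the matrices $S_1=\sum_i\mu_ix_ix_i^\top$ and $S_2=\sum_j\mu_{m+j}y_jy_j^\top$ are positive definite. Work in their eigenbases, and denote their eigenvalues by $\xi_u$ and $\zeta_v$. These lie in $(0,1]$, and
$$
\sum_{u,v}\xi_u\zeta_vW_{uv}^2=\sum_{i,j}\mu_i\mu_{m+j}(x_i^\top Wy_j)^2\le\frac14. \tag{3}
$$
Write $W=H+E$ with $\operatorname{rank}(H)\le k$ and $\|E\|_F^2\le2^a$. Let $\bar\xi_u$ be the smallest element of $\{1,1/2,\dots,2^{-a}\}$ that is at least $\xi_u$. Call $(u,v)$ *light* if $\bar\xi_u\zeta_v\le2^{-a}$, and *heavy* otherwise.

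Let $A$ agree with $H$ on light pairs and vanish on heavy pairs. Rows with the same $\bar\xi_u$ have the same light columns. Hence $\operatorname{rank}(A)\le(a+1)k$.

A heavy pair has $\bar\xi_u>2^{-a}$, so $\xi_u>\bar\xi_u/2$ and $\xi_u\zeta_v>2^{-a-1}$. By (3),
$$
\|W-A\|_F^2=\sum_{\text{heavy}}W_{uv}^2+\sum_{\text{light}}E_{uv}^2\le2^{a-1}+2^a\le2^{a+1}.
$$
On light pairs, $A=W-E$ and $\xi_u\zeta_v\le2^{-a}$. Thus $\|S_1^{1/2}AS_2^{1/2}\|_F\le1/2+1$. The rank bound then gives $\|S_1^{1/2}AS_2^{1/2}\|_*\le\beta/2$.

Take a singular value decomposition $S_1^{1/2}AS_2^{1/2}=U\Sigma V^\top$, and set
$$
Z=FF^\top,\qquad F=\begin{pmatrix}S_1^{-1/2}U\Sigma^{1/2}\\S_2^{-1/2}V\Sigma^{1/2}\end{pmatrix}.
$$
Then $Z_{12}=A$, so $Z\in\mathcal Z$. Finally, $\sum_b\mu_b\phi_b^\top Z\phi_b=2\operatorname{tr}\Sigma\le\beta$. ∎

## Appendix D. Proofs of the main results

### D.1 Proof of Theorem 3.1

**The algorithm.** For $a=0,\dots,\lceil\log_2(mn)\rceil$, put $B_a=2^a$, $k=\lfloor2^a/n\rfloor$ and $\beta=2\sqrt k$. Let $K_a$ consist of the tuples $z=(X_0,\dots,X_L,E)$ with $X_\ell\in\mathcal K_\beta$ and $\|E\|_F^2\le2^a$. Define
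$$
\Lambda_az=\sum_\ell(X_\ell)_{12}+E,\qquad
\Psi_a(z)=6\sum_\ell\Big(\frac32\Big)^\ell\psi(X_\ell)+\|E\|_F^2,
$$
where
$$
\psi(X)=4\beta\operatorname{tr}X-4\beta^2\log\det(I+X/\beta).
$$
If $k=0$, omit the variables $X_\ell$.

The inequality $0\le\log(1+x)\le x$ for $x\ge0$ gives $0\le\psi(X)\le4\beta\operatorname{tr}X$. Apply Lemma B.2 to the standard basis with $Z_0=\beta I$. It shows that $\psi$ is $1$-strongly convex with respect to $\|\cdot\|_\infty$. The same is true of $\|E\|_F^2/2$.

Now apply Lemma B.3 with weight $\frac16(\frac23)^\ell$ for $X_\ell$ and weight $\frac12$ for $E$. By the triangle inequality, $\Psi_a$ is $1$-strongly convex with respect to $\|\Lambda_a\,\cdot\,\|_\infty$. We run the learner of Lemma B.4.

**Regret.** Fix $M\in\mathcal Q$, and let $a\ge0$ be the least integer with $D(M)\le2^a$. We claim that $\sigma_j(M)^2<n$ for all $j>k$. Otherwise $D(M)\ge(k+1)n>2^a$. Consequently,
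$$
\sum_{j>k}\sigma_j(M)^2\le D(M)\le2^a. \tag{4}
$$
If $k=0$, take $u=E=M$. Otherwise, Theorem 4.1 supplies $u\in K_a$ with $\Lambda_au=M$ and
$$
\psi(X_\ell)\le4\beta^2(m+n)2^{-\ell}\le32kn\,2^{-\ell}.
$$
In both cases,
$$
\Psi_a(u)\le192kn\sum_{\ell\ge0}(3/4)^\ell+2^a\le769\cdot2^a .
$$
Lemma B.4 gives
$$
\mathrm{Reg}_T(M)\le\big(770\cdot2^{a/2}+a+6\big)\sqrt{1+V_T}.
$$
Since $2^a\le2(1+D(M))$, this is the claimed bound.

**Running time.** Each round requires $O(\log(2n))$ convex minimizations to the accuracy specified in Lemma B.1. The domains are products of Euclidean balls, simplices and sets $\mathcal K_\beta$. The set $\mathcal K_\beta$ contains the Frobenius ball of radius $\beta/2$ around $\beta I/2$, has diameter $O(\beta n)$, and has an efficient separation oracle. The objectives have explicit values and gradients. The ellipsoid method therefore uses $\mathrm{poly}(n,\log t)$ operations. ∎

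### D.2 Proof of Corollary 3.2

For part 1, run the algorithm on the sample with the absolute loss, and output $\hat M=T^{-1}\sum_t\hat Y_t$. The prediction $\hat Y_t$ is independent of the $t$-th observation. Convexity therefore gives $\mathbb E\mathcal R(\hat M)-\mathcal R(M)\le\mathbb E\,\mathrm{Reg}_T(M)/T$.

For part 2, use $\mathcal L_t(Y)=(Y_{i_tj_t}-M_{i_tj_t})^2/4$. Then $g_t^2=\mathcal L_t(\hat Y_t)\le1$, and
$$
V_T=\mathrm{Reg}_T(M)\lesssim\sqrt{(1+D(M))(1+V_T)} .
$$
Hence $V_T\lesssim1+D(M)$. The averaged prediction satisfies $\mathbb E\|\hat M-M\|_\pi^2\le4\,\mathbb EV_T/T$.

For part 3, fix the observed positions. Run the algorithm with $\mathcal L_t(Y)=-\epsilon_tY_{i_tj_t}$, where the $\epsilon_t$ are independent uniform signs. Its expected loss is zero, so for every integer $a\ge0$,
$$
\mathbb E\sup_{M\in\mathcal Q:\,D(M)\le2^a}\ \sum_t\epsilon_tM_{i_tj_t}\lesssim\sqrt{2^aT}.
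$$
By symmetrization, contraction and McDiarmid's inequality, with probability at least $1-\delta2^{-a-1}$ every matrix in this class satisfies
$$
|\mathcal R(M)-\hat{\mathcal R}(M)|\lesssim\sqrt{2^a/T}+\sqrt{(a+1+\log(1/\delta))/T}.
$$
A union bound over $a$ completes the proof. ∎

### D.3 Proof of Theorem 3.3

The upper bounds follow from Corollary 3.2 and the boundedness of the losses. The lower bounds use the following lemma.

**Lemma D.1.** There is a universal constant $c_0\in(0,1]$ with the following property. If $D(s)\ge16$ and $T>m$, there are a set $\Omega$ of entries and numbers $\alpha_e\in(0,c_0]$ such that:

1. $2\le|\Omega|\le T$;
2. $S:=\sum_{e\in\Omega}\alpha_e^2\ge\frac{c_0^2}{16}\min\{T,D(s)\}$;
3. for every $\epsilon\in\{\pm1\}^\Omega$, some $M\in\mathcal M(s)$ has $M_e=\epsilon_e\alpha_e$ for all $e\in\Omega$.

*Proof.* There is a universal $C\ge1$ such that, for $h\le w$, more than half of all $h\times w$ sign matrices have spectral norm at most $C\sqrt w$ (Vershynin, 2018, Theorem 4.4.5). Call these matrices *good*. By the Sauer–Shelah lemma, a subset of $\{\pm1\}^\nu$ with more than $2^{\nu-1}$ elements shatters at least $\nu/2$ coordinates. Thus the good matrices shatter at least $hw/2$ entries. Put $c_0=1/(\sqrt2C)$.

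Let $t_j=\min\{s_j^2,n\}$. For $b\in\mathbb Z$, define
$$
I_b=\{j:2^b\le t_j<2^{b+1}\},\qquad w_b=\max\{1,2^b\},\qquad \alpha^{(b)}=c_0\min\{1,2^{b/2}\}.
$$
If $I_b$ is nonempty, then $w_b\le n$. Place blocks in the rows $I_b$ as follows.

- If $|I_b|<w_b$, use one block of size $|I_b|\times w_b$.
- Otherwise, use $\lfloor|I_b|/w_b\rfloor$ blocks of size $w_b\times w_b$ with disjoint rows and disjoint columns. They fit because $|I_b|\le m\le n$.

In both cases, the blocks occupy at least half of the rows in $I_b$. Fill each block with $\alpha^{(b)}$ times any good matrix, and set all remaining entries to zero.

Every resulting $M$ belongs to $\mathcal M(s)$. Indeed, the rows $I_b$ form a matrix of squared spectral norm at most $(\alpha^{(b)})^2C^2w_b=2^{b-1}$. If $j\in I_b$, the nonzero rows among $j,\dots,m$ belong to groups $b'\le b$. Deleting the first $j-1$ rows is a perturbation of rank at most $j-1$. Hence
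$$
\sigma_j(M)^2\le\sum_{b'\le b}2^{b'-1}=2^b\le s_j^2 .
$$
If $s_j=0$, then rows $j,\dots,m$ vanish, and $\sigma_j(M)=0$.

Let $\Omega_0$ be the union of the shattered sets of all blocks, with $\alpha_e=\alpha^{(b)}$ for entries in the rows $I_b$. Property 3 holds for $\Omega_0$, and
$$
\sum_{e\in\Omega_0}\alpha_e^2\ge\sum_b\tfrac14|I_b|w_b(\alpha^{(b)})^2=\frac{c_0^2}4\sum_b|I_b|2^b\ge\frac{c_0^2}8D(s).
$$
Since $D(s)\ge16$, this implies $|\Omega_0|\ge2$.

Let $\Omega$ consist of the $\min\{T,|\Omega_0|\}$ entries of largest amplitude. If at least $T$ entries have amplitude $c_0$, then $S=c_0^2T$. Otherwise $|\Omega_0|<2T$, because each row has at most one entry of smaller amplitude. In that case $\Omega$ retains at least half of the sum. ∎

**Absolute loss.** For $e\in\Omega$, put
$$
\pi_e=\frac12\Big(\frac{\alpha_e^2}S+\frac1{|\Omega|}\Big),\qquad\delta_e=\frac1{4\sqrt{T\pi_e}}\le\frac12 .
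$$
Under $\mathcal D_\epsilon$, draw $e\sim\pi$ and a label in $\{\pm\alpha_e\}$ with mean $\epsilon_e\delta_e\alpha_e$. The matrix in property 3 is a Bayes predictor. A prediction with $\epsilon_e\hat M_e\le0$ has conditional excess loss at least $\delta_e\alpha_e$.

If $\epsilon$ and $\epsilon'$ differ only at $e$, then
$$
\mathrm{KL}(\mathcal D_\epsilon^{\otimes T}\,\|\,\mathcal D_{\epsilon'}^{\otimes T})=T\pi_e\delta_e\log\frac{1+\delta_e}{1-\delta_e}\le3T\pi_e\delta_e^2=\frac3{16}.
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\epsilon$, every estimator therefore has $\Pr(\epsilon_e\hat M_e\le0)\ge1/4$. It follows that
$$
\mathfrak E(s,T)\ge\frac14\sum_e\pi_e\delta_e\alpha_e=\frac1{16\sqrt T}\sum_e\alpha_e\sqrt{\pi_e}\ge\frac1{16}\sqrt{\frac S{2T}} .
$$

**Noiseless observations.** Let $e_0\in\Omega$ have the smallest amplitude. Give mass $1/(2T)$ to every other entry of $\Omega$, and give the remaining mass to $e_0$. Choose $\epsilon$ uniformly.

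Each $e\ne e_0$ is unobserved with probability $(1-\frac1{2T})^T\ge\frac12$. On this event, $\epsilon_e$ is independent of the sample, so the expected squared error at $e$ is at least $\alpha_e^2$. Hence
$$
\mathfrak N(s,T)\ge\frac1{4T}\sum_{e\ne e_0}\alpha_e^2\ge\frac S{8T}.
$$
Property 2 completes both lower bounds. ∎

### D.4 Proof of Theorem 3.4

For $a=0,\dots,\lceil2\log_2d\rceil$, put
$$
k=\lfloor2^a/d\rfloor,\qquad\beta=3\sqrt{(a+1)k},\qquad B_a=(a+1)2^a .
$$
Let $K_a$ consist of the pairs $(Z,E)$ with $Z\in\mathcal K_\beta^\phi$ and $\|E\|_F^2\le2^{a+1}$. Set $\Lambda_a(Z,E)=M_{Z_{12}+E}$. If $k=0$, omit $Z$.

Choose $Z_0\in\mathcal K_\beta^\phi$ that maximizes $\log\det$ up to an additive error of one. Define
$$
\psi(Z)=4\beta^2\big(1+d\log2+\log\det Z_0-\log\det(Z+Z_0)\big).
$$
Since $(Z+Z_0)/2\in\mathcal K_\beta^\phi$ and $Z+Z_0\succeq Z_0$, we have $0\le\psi\le4\beta^2(1+d)$.

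Put $\Psi_a(Z,E)=2\psi(Z)+\|E\|_F^2$. We have $\|M_E\|_\infty\le\|E\|_F$ and $x_i^\top Z_{12}y_j=\phi_i^\top Z\phi_{m+j}$. Lemmas B.2 and B.3 therefore give the strong convexity required in Lemma B.4.

Given $W$, let $a\ge0$ be the least integer with $D_d(W)\le2^a$. As in (4), $\sum_{j>k}\sigma_j(W)^2\le2^a$. Take $E=W$ if $k=0$, and apply Lemma C.1 otherwise. We obtain $u\in K_a$ with $\Lambda_au=M_W$ and
$$
\Psi_a(u)\le8\beta^2(1+d)+2^{a+1}\le146B_a .
$$
Lemma B.4 gives regret $\lesssim\sqrt{B_a(1+V_T)}$, as required.

For the running time, change coordinates for $Z$ so that $\sum_b\phi_b\phi_b^\top=I$. Then $\mathcal K_\beta^\phi$ contains $\{0\preceq Z\preceq\beta I\}$, and its members have trace at most $\beta(m+n)$. The ellipsoid method applies as in Section D.1, both to $Z_0$ and to the iterates. ∎

### D.5 Proof of Theorem 6.1

**Part 1.** Put $\chi_3=\chi_1\chi_2$. Given $\theta$, one observation has density
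$$
\big(1-(1-2\varepsilon)\tau\chi_3\big)\big(1+yM^\theta\big)=1+u_\theta
$$
relative to the uniform law, where
$$
u_\theta=\varepsilon y\tau\chi_1+\varepsilon y\chi_2-(1-2\varepsilon)\tau\chi_3 .
$$
Let $\theta'$ be an independent copy of $\theta$. The functions $y\tau$, $y$ and $\tau$ are orthonormal and centered. Hence $u_\theta$ is centered, and
$$
R:=\langle u_\theta,u_{\theta'}\rangle=\sum_{c=1}^3w_cR_c,\qquad R_c=\frac1{N^2}\sum_{i,j}\chi_c(i,j)\chi_c'(i,j),
$$
with $w_1=w_2=\varepsilon^2$ and $w_3=(1-2\varepsilon)^2$.

Write $\omega_t$ for the $t$-th observation. The likelihood ratio is $\mathbb E_\theta\prod_t(1+u_\theta(\omega_t))$. Its orthogonal projection onto functions of degree at most $\Delta$ is
$$
\sum_{U\subset[T],\,|U|\le\Delta}\mathbb E_\theta\prod_{t\in U}u_\theta(\omega_t).
$$
The summands are orthogonal. Thus the square of the best constant in part 1 equals
$$
\sum_{q\le\Delta}\binom Tq\mathbb ER^q\le\mathbb E\sum_{q\le\Delta}\frac{(T|R|)^q}{q!}. \tag{5}
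$$

Each row has a type $(a_i^1,a_i^2,a_i'^1,a_i'^2)$, which takes $h^4$ possible values. Column types are defined in the same way. Let $\mathcal G$ be the event that every type is taken by at most $2N/h^4$ rows and at most $2N/h^4$ columns. Chernoff's inequality gives
$$
\Pr(\mathcal G^c)\le2h^4e^{-N/(3h^4)}.
$$

Condition on types satisfying $\mathcal G$. For each $c$, we can write $R_c=N^{-2}\eta^\top K_c\tilde\eta$. Here $\eta$ and $\tilde\eta$ are independent uniform sign vectors, and $K_c$ is a sign matrix determined by the types.

For $c=1,2$, the matrix $K_c$ is formed from a Hadamard matrix of order $h^2$ by repeating each row and column at most $2N/h^2$ times. For $c=3$, the order is $h^4$ and the multiplicities are at most $2N/h^4$. Consequently,
$$
\|K_1\|_2,\ \|K_2\|_2\le2N/h,\qquad\|K_3\|_2\le2N/h^2,\qquad\|K_c\|_F=N .
$$

The inequality $\cosh x\le e^{x^2/2}$ lets us replace the two sign vectors, one at a time, by standard Gaussian vectors in a moment generating function. Whenever $|\lambda|\|K_c\|_2\le1/2$, this gives
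$$
\mathbb Ee^{\lambda\eta^\top K_c\tilde\eta}\le\prod_j\big(1-\lambda^2\sigma_j(K_c)^2\big)^{-1/2}\le e^{\lambda^2N^2}.
$$
The condition holds for $\lambda=\pm3Tw_c/N^2$, because $T\le Nh/(12\varepsilon^2)\le Nh^2/12$. Hölder's inequality now yields
$$
\mathbb E\big[e^{\pm TR}\mid\text{types}\big]\le e^{9T^2/N^2}\le e^{h^4/16}\qquad\text{on }\mathcal G .
$$
Thus $\mathcal G$ contributes at most $2e^{h^4/16}$ to (5).

On $\mathcal G^c$, use $|R|\le2$. The contribution is at most $e(2T)^\Delta\Pr(\mathcal G^c)$. This is at most $2eh^4$ when $\Delta\le N/(6h^4\log(2T))$. Part 1 follows with $C_h^2=2e^{h^4/16}+2eh^4$.

**Part 2.** Run the estimator on the first half of the sample, and clip its entries to $[-1,1]$. Clipping does not increase the error. Reject if the average of $y\hat M_{i,(j,\tau)}$ over the second half exceeds $\varepsilon/4$.

Under $\mathbb P_0$, this average has conditional mean zero. Hoeffding's inequality bounds the rejection probability by $e^{-T\varepsilon^2/64}$.

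Under $\mathbb P$, Markov's inequality gives $\|\hat M-M^\theta\|_{\pi^\theta}^2\le\varepsilon/4$ with probability at least $1/2$. On this event, the conditional mean is
$$
\langle M^\theta,\hat M\rangle_{\pi^\theta}\ge\|M^\theta\|_{\pi^\theta}^2-\|M^\theta\|_{\pi^\theta}\|\hat M-M^\theta\|_{\pi^\theta}\ge\varepsilon/2 .
$$
A second application of Hoeffding's inequality shows that the test rejects with probability at least $1/2-e^{-T\varepsilon^2/64}$. ∎
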